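# The critical radius for Rips and Čech filtrations of a Gaussian KDE

Claude

*Autonomous unpublished manuscript*

## Abstract

The persistence diagram of a kernel density estimator (KDE) can be approximated by filtering a Rips or Čech complex on the sample by the values of the KDE. Existing confidence sets of this kind need a compactly supported kernel, and a radius $r$ at least as large as that of the support. We ask which radius is needed for the Gaussian kernel with bandwidth $h$ in $\mathbb R^d$. We show that the confidence sets are valid, with no extra error term and no sampling condition, once $r/h$ exceeds a critical ratio. For homology in all degrees below $d$, this ratio is $\sqrt{d/2}+\sqrt{\log d}+O(1)$ for the Rips complex and $\sqrt d+O(1)$ for the Čech complex. Below these values the coverage can tend to zero. In high dimensions, the Rips filtration is therefore reliable at radii where the Čech filtration is not. We also give a planar counterexample to the Rips guarantee previously stated for compactly supported kernels.

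## 1 Introduction

Given a sample from a density $p$ on $\mathbb R^d$, the clusters, loops and voids of the high-density regions are recorded by the persistent homology of the upper level sets of $p$. They are usually estimated through a KDE $\widehat p_h$. A confidence set for the persistence diagram then indicates which of the estimated features could be noise.

Fasy et al. [2014] obtain such sets from the bootstrap and compute the diagram on a grid. Bobrowski et al. [2017] avoid the grid by placing a ball around each sample point of high estimated density. Shin et al. [2017] combine the two ideas. They filter a Čech or Rips complex of radius $r$ by the values $\widehat p_h(X_i)$, and enlarge the bootstrap radius by the oscillation of $\widehat p_h$ near the sample points.

Their construction assumes nothing about how densely the sample fills the space. The kernel vanishes beyond distance $h\le r$, so a sample point is nearby wherever $\widehat p_h>0$. For the Gaussian kernel this reasoning gives nothing, and it is unclear whether any radius works for all samples.

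A second line of work treats general functions and assumes that the sample is $\varepsilon$-dense in the domain. Write $2r$ for the maximal edge length. Chazal et al. [2011] and André et al. [2024] use a nested pair of Rips complexes and need $\varepsilon\le r$. Oudot and Waas [2026] showed that a single Rips complex is enough. On a convex domain, their theorem applies when $\varepsilon\le\frac{1-J}{1+J}r$ with $J=\sqrt{d/(2d+2)}$, which is about $0.17r$ for large $d$. Even without a filtration, the known condition for contractibility is $\varepsilon<2(1-J)r\approx0.59r$ [Attali et al., 2013, Wang and Zhou, 2026]. These results allow far more general functions or spaces than we do. However, they all need the balls of radius $r$ to cover the domain.

In this paper we determine the radius needed for the Gaussian kernel, up to an additive constant. The critical values of $r/h$ are

$$\sqrt{d/2}+\sqrt{\log d}+O(1)\quad\text{(Rips)},\qquad\qquad \sqrt d+O(1)\quad\text{(Čech)}.\tag{1}$$

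Near the first value, the sample may miss a ball of radius $(\sqrt2-o(1))r$ in the region of highest density, so the covering conditions above fail. We use instead that the filtering function is built from the sample. A Gaussian mixture is, up to a fixed factor, a moment generating function; this classical fact underlies Tweedie's formula [Efron, 2011] and the convexity used by Carlsson and Carlsson [2023]. We show that wherever the KDE exceeds its own oscillation, the locally weighted sample obeys Gaussian tail bounds. This produces common neighbors, which make the Rips complex locally highly connected.

### 1.1 Notation

We write $\mathcal B(x,r)$ for the closed Euclidean ball, $\mathcal X_n=\{X_1,\dots,X_n\}$ for the data, and $\gamma_d$ for the standard Gaussian measure. For $r=(r_1,\dots,r_n)$ we put $r_{\min}=\min_ir_i$, and a scalar $r$ means that all radii are equal. Homology has coefficients in $\mathbb Z_2$.

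## 2 Background

We recall what is needed, and refer to Chazal et al. [2016] for the theory of persistence.

### 2.1 Complexes on point clouds

**Definition 1.** *A set $\sigma\subset\{1,\dots,n\}$ is a simplex of $\check{\mathrm C}\mathrm{ech}(\mathcal X_n,r)$ if $\bigcap_{i\in\sigma}\mathcal B(X_i,r_i)\ne\emptyset$. It is a simplex of the Rips complex $R(\mathcal X_n,r)$ if $\|X_i-X_j\|\le r_i+r_j$ for all $i,j\in\sigma$.*

The weighted form of Jung's theorem [Bell et al., 2017; Kim et al., 2020, Lemma 16] gives, for arbitrary radii,

$$R(\mathcal X_n,r)\subset\check{\mathrm C}\mathrm{ech}(\mathcal X_n,\sqrt2\,r).\tag{2}$$

### 2.2 Persistent homology and stability

Let $f:\mathbb R^d\to[0,\infty)$ be continuous and vanish at infinity. We write $\mathrm{PH}_k(f)$ for the degree $k$ diagram of the filtration $D_L=\{f>L\}$, $L\in\mathbb R$. This filtration is q-tame, meaning that the maps between distinct levels have finite rank. Closed level sets give the same diagram.

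For a complex $\Sigma$ on the sample and $L\ge0$, let $\Sigma_L$ be the subcomplex induced on $\{i:f(X_i)>L\}$. For $L<0$ we let $\Sigma_L$ be the full simplex, so that the filtration ends in a contractible space, as in Shin et al. [2017]. Its diagram is $\mathrm{PH}_k(\Sigma,f)$. The bottleneck distance is denoted by $d_B$.

**Theorem 1** (Stability; Chazal et al., 2016). *If two q-tame persistence modules are $c$-interleaved, their diagrams are within bottleneck distance $c$. In particular, $d_B(\mathrm{PH}_k(f),\mathrm{PH}_k(g))\le\|f-g\|_\infty$.*

## 3 Definitions and statistical model

Let $X_1,\dots,X_n$ be i.i.d. with density $p$.

**Assumption 1.** *The density $p$ is bounded and has bounded support, and its upper level sets have homology of finite rank.*

**Assumption 2.** *The kernel is a continuous probability density of the form $K(x)=e^{-\|x\|^2/2}g(\|x\|)$, with $g$ nonincreasing.*

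The Gaussian kernel is the case of constant $g$. We put $A_K=(2\pi)^{d/2}g(0)\ge1$, so that $K$ is at most $A_K$ times the Gaussian density.

Fix $h>0$, and let

$$\widehat p_h(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad p_h=\mathbb E\,\widehat p_h .$$

The target is $\mathrm{PH}_k(p_h)$, which is empty for $k\ge d$. The estimators $\mathrm{PH}^R_k(\widehat p_h,r)$ and $\mathrm{PH}^{Cech}_k(\widehat p_h,r)$ are $\mathrm{PH}_k(\Sigma,\widehat p_h)$ for the two complexes of Definition 1. Following Shin et al. [2017], define

$$\widehat c_r=\max_i\ \sup_{\|x-X_i\|\le r_i}|\widehat p_h(x)-\widehat p_h(X_i)|.\tag{3}$$

Finally, $\widehat z_\alpha$ is the conditional $1-\alpha$ quantile of $\sqrt{nh^d}\,\|\widehat p_h^*-\widehat p_h\|_\infty$, where $\widehat p_h^*$ is the KDE of a bootstrap sample.

## 4 Confidence sets and the critical radius

We first prove stability theorems, then derive confidence sets, and then show that the radii cannot be reduced. All proofs are in Appendix B.

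The next result replaces compact support. It holds for every finite set of points.

**Proposition 2.** *Suppose Assumption 2 holds and $h=1$. Let $N\ge1$, $\lambda=\sqrt d+2$ and $\tau=\sqrt{2\log(32N)}$, and let $\rho>0$ satisfy*

$$\rho^2\ge\lambda^2+\max\{\lambda^2-d,\ \tau^2\}.$$

*If $\widehat p_h(x)>\widehat c_\rho$, then for any $w_1,\dots,w_N\in\mathbb R^d$ there is a sample point $X_i$ with*

$$\|X_i-x\|<\lambda\qquad\text{and}\qquad\langle X_i-x,w_j\rangle\le\tau\|w_j\|\quad\text{for all }j.$$

The second inequality lets us bound distances from $X_i$ almost by Pythagoras' theorem, in place of the triangle inequality. This leads to the stability theorem for the Rips complex.

**Theorem 3.** *Suppose Assumption 2 holds. Let $k\ge0$ and $\ell=\log(64(k+1))$, and suppose that*

$$(r_i+r_{\min})^2-2r_i^2\ \ge\ (\sqrt d+2)^2h^2+4\sqrt\ell\,h\,r_i\qquad\text{for all }i.\tag{4}$$

*Then for every sample and every $j\le k$,*

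$$d_B\big(\mathrm{PH}^R_j(\widehat p_h,r),\mathrm{PH}_j(p_h)\big)\le\|\widehat p_h-p_h\|_\infty+\widehat c_{\sqrt2r}.\tag{5}$$

*For equal radii and $k\le d$, condition (4) holds whenever*

$$r/h\ \ge\ \sqrt{d/2}+\sqrt{\log(k+1)}+5 .\tag{6}$$

**Theorem 4.** *Suppose Assumption 2 holds and $r_{\min}\ge(\sqrt d+4)h$. Then for every sample and every $j$,*

$$d_B\big(\mathrm{PH}^{Cech}_j(\widehat p_h,r),\mathrm{PH}_j(p_h)\big)\le\|\widehat p_h-p_h\|_\infty+\widehat c_r.$$

Both statements are deterministic, so the radii may depend on the data. They lead to the confidence sets

$$\widehat C^R_{\alpha,j}=\Big\{\mathcal P:\ d_B\big(\mathcal P,\mathrm{PH}^R_j(\widehat p_h,r)\big)\le\frac{\widehat z_\alpha}{\sqrt{nh^d}}+\widehat c_{\sqrt2r}\Big\},$$

$$\widehat C^{Cech}_{\alpha,j}=\Big\{\mathcal P:\ d_B\big(\mathcal P,\mathrm{PH}^{Cech}_j(\widehat p_h,r)\big)\le\frac{\widehat z_\alpha}{\sqrt{nh^d}}+\widehat c_r\Big\}.$$

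**Theorem 5.** *Suppose Assumption 1 holds and $K$ is Gaussian. Under (4),*

$$\liminf_{n\to\infty}\mathbb P\big(\mathrm{PH}_j(p_h)\in\widehat C^R_{\alpha,j}\text{ for all }j\le k\big)\ge1-\alpha .$$

*If $r_{\min}\ge(\sqrt d+4)h$, the same holds for $\widehat C^{Cech}_{\alpha,j}$, simultaneously in all degrees.*

At smaller radii the coverage can collapse, even if the oscillation term is multiplied by a large constant.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Suppose Assumption 2 holds, let $M\ge1$, and put $\Delta=C\sqrt{\log(2MA_K)}$.*

*(a) If $2\le k\le d$ and*

$$0<\frac rh\le\sqrt{\frac{k+1}{k+2}\cdot\frac d2}+\sqrt{\log k}-\Delta,$$

*then there is a density satisfying Assumption 1 such that, for every $\alpha\in(0,1)$,*

$$\mathbb P\Big(d_B\big(\mathrm{PH}^R_k(\widehat p_h,r),\mathrm{PH}_k(p_h)\big)\le\frac{\widehat z_\alpha}{\sqrt{nh^d}}+M\,\widehat c_{2r}\Big)\longrightarrow0.\tag{7}$$

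*(b) If $d\ge2$ and $0<r/h\le\sqrt d-\Delta$, the same conclusion holds for $\mathrm{PH}_1^{Cech}(\widehat p_h,r)$ and $\mathrm{PH}_1(p_h)$.*

**Definition 2.** *The critical ratio of either construction is the infimum of those $\Lambda>0$ such that, for all equal radii $r\ge\Lambda h$, its confidence sets have asymptotic coverage at least $1-\alpha$ for every $\alpha$, every degree below $d$, and every density satisfying Assumption 1.*

Taking $k=d-1$ in Theorems 3, 5 and 6 gives our main result.

**Corollary 7.** *For the Gaussian kernel, the critical ratios are given by (1), with the $O(1)$ terms bounded by an absolute constant.*

**Remark 8.** The gain is not tied to unbounded support. Take $g$ constant on $[0,\sqrt d]$ and zero beyond $\sqrt d+1$. Then (5) holds in all degrees below $d$ when $r$ is only $1/\sqrt2+o(1)$ times the radius of the kernel's support.

## 5 Examples

The densities in Theorem 6 are almost constant on a large region, apart from a hole $W$ of small Gaussian measure. The KDE barely registers the hole, while the complex acquires a cycle that survives down to level zero.

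For the Čech complex, $W$ is a ball of radius about $r$. It has small Gaussian measure until $r$ nears $\sqrt d\,h$.

For the Rips complex, $W$ is the intersection of the balls of radius $2r$ around the vertices of a regular $k$-simplex with side $2r$. For large $k$, this body extends to about $\sqrt2\,r-\sqrt{2\log k}\,h$ in a typical direction. Setting this equal to $\sqrt d\,h$ gives both terms of the Rips value in (1).

The same obstruction affects compactly supported kernels. Theorems 5 and 6 of Shin et al. [2017] state a Rips guarantee, with error term $\widehat c_{2r}$, for every kernel supported in the unit ball and all $r\ge h$. That statement needs a further hypothesis.

**Theorem 9.** *Let $d=2$, let $K(x)=\frac2\pi(1-\|x\|^2)_+$ be the Epanechnikov kernel, and let $r=h$. There is a density satisfying Assumption 1 for which (7) holds with $k=2$ and $M=1$.*

The gap in their proof is at diagram (31), where a cycle of the Čech complex of radius $2r$ is treated as a cycle at radius $r$. The counterexample does not concern their Čech result, or degrees 0 and 1, which are the ones used in their experiments.

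**Remark 10.** For a continuous kernel supported in the unit ball, (5) does hold in all degrees if the radii are equal and $r\ge(1+1/\sqrt2)h$. Indeed, if $\widehat p_h(x)>0$, some sample point is within $h$ of $x$, and hence within $2r$ of all of $\mathcal B(x,\sqrt2r)$. The Rips complex on the sample points in that ball is then a cone, and Lemma 11 applies. This constant is the one in the unfiltered results of Attali et al. [2013] and Wang and Zhou [2026].

## 6 Conclusions

We have shown that confidence sets based on the KDE filtration extend to the Gaussian kernel, and we have located the smallest admissible radius up to a constant multiple of $h$. In high dimensions the Rips complex needs edges shorter, by a factor tending to $\sqrt2$, than the Čech complex does.

Our results concern validity and not power. The term $\widehat c_{\sqrt2r}$ does not shrink with $n$ at fixed $h$, and it can be comparable to the maximum of the KDE when the sample is small relative to the dimension. The additive constants are not optimized, so our bounds separate the two complexes only for large $d$.

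One question remains open. For a fixed degree $k\ge2$ and $d\to\infty$, we only place the Rips threshold for $r/(h\sqrt d)$ between $\sqrt{(k+1)/(2k+4)}$ and $1/\sqrt2$. Our upper and lower bounds on $r/h$ agree up to $O(1)$ when $\sqrt d\le k\le d$.

## A Interleaving from local connectivity

This appendix contains the topological tools. The first adapts the standard proof of the nerve theorem by two projections. We use the following form of the Vietoris–Begle theorem [Spanier, 1966, Theorem 6.9.15]. A closed continuous surjection between locally contractible metric spaces induces isomorphisms on $H_j$ for $j\le k$, provided its fibers are triangulable and have zero reduced homology in degrees at most $k$.

**Lemma 11.** *Let $f\ge0$ be continuous and vanish at infinity, and suppose $|f(x)-f(X_i)|\le c$ whenever $\|x-X_i\|\le\rho_i$. Let $\Sigma\subset\check{\mathrm C}\mathrm{ech}(\mathcal X_n,(\rho_i))$, and let $\Sigma[x]$ be its subcomplex induced on $\{i:\|x-X_i\|\le\rho_i\}$. Suppose $\Sigma[x]$ is nonempty and $k$-connected whenever $f(x)>c$. Then*

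$$d_B\big(\mathrm{PH}_j(\Sigma,f),\mathrm{PH}_j(f)\big)\le c\qquad\text{for all }j\le k.$$

*Proof.* Consider the compact semialgebraic set

$$\mathcal Z=\bigcup_{\emptyset\ne\sigma\in\Sigma}\Big(\bigcap_{i\in\sigma}\mathcal B(X_i,\rho_i)\Big)\times|\sigma|\ \subset\ \mathbb R^d\times|\Sigma|,$$

with projections $\pi$ to $\mathbb R^d$ and $\pi'$ to $|\Sigma|$. For $L\ge0$ put $E_L=\pi^{-1}(D_L)$ and $E'_L=\pi'^{-1}(|\Sigma_L|)$. The first is open in $\mathcal Z$ and the second is compact semialgebraic, so both are locally contractible. The maps $E_L\to D_L$ and $E'_L\to|\Sigma_L|$ are closed, being restrictions of closed maps to full preimages.

The fibers of $\pi'$ are nonempty intersections of balls, so $\pi'_*:H_j(E'_L)\to H_j(\Sigma_L)$ is an isomorphism. The fiber of $\pi$ over $x$ is $|\Sigma[x]|$, so $\pi_*:H_j(E_L)\to H_j(D_L)$ is an isomorphism for $L\ge c$ and $j\le k$.

If $(x,y)\in\mathcal Z$, then $|f(x)-f(X_i)|\le c$ for every vertex $i$ in the support of $y$. Hence

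$$E_L\subset E'_{L-c}\quad\text{and}\quad E'_L\subset E_{L-c}\qquad\text{for }L\ge c.$$

Through the isomorphisms, these inclusions define maps $H_j(D_L)\to H_j(\Sigma_{L-c})$ and $H_j(\Sigma_L)\to H_j(D_{L-c})$. For $L<c$ the target spaces are contractible, and we use the maps induced by constant maps.

An interleaving diagram that ends at a nonnegative level commutes because it comes from inclusions in $\mathcal Z$. One that ends at a negative level commutes because its target is zero for $j>0$, and because all the maps preserve the augmentation for $j=0$. Theorem 1 completes the proof. □

The next criterion is known; see Meshulam [2001] and Kahle [2009]. We include the proof for closed neighborhoods.

**Lemma 12.** *Let $\Sigma$ be a nonempty finite flag complex in which every set of at most $2k+2$ vertices lies in the closed neighborhood of some vertex. Then $\Sigma$ is $k$-connected.*

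*Proof.* We induct on $k$, the case $k=-1$ being nonemptiness. Cover $\Sigma$ by the closed stars of its vertices, which are contractible. A nonempty intersection of $t$ stars, with $2\le t\le k+2$, is a flag complex. Any $2k+2-t$ of its vertices lie in the closed neighborhood of one of its vertices. Since $2k+2-t\ge2(k-t+1)+2$, it is $(k-t+1)$-connected.

Under this condition on the intersections, $\Sigma$ is $k$-connected if and only if the nerve is [Björner, 1995, Theorem 10.6]. Any $2k+2$ stars meet, so the nerve has a complete $(2k+1)$-skeleton and is $k$-connected. □

The last tool certifies spurious classes. It is a version, for clusters of points, of the familiar observation that a cycle through a maximal face cannot bound [Kahle, 2009].

**Lemma 13.** *Let $V_0,\dots,V_k$ be disjoint sets, and call a $k$-simplex of $\Sigma$ transversal if it has one vertex in each. Suppose every $(k+1)$-simplex with a transversal facet has all its vertices in $\bigcup_iV_i$. Then a $k$-cycle containing exactly one transversal simplex is not a boundary.*

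*Proof.* Every $(k+1)$-simplex has zero or two transversal facets. So every boundary contains an even number of transversal simplices. □

## B Proofs

By rescaling we take $h=1$ throughout, and we write $f=\widehat p_h$.

### B.1 Stability and validity

Let $I(a)=\mathbb Ee^{a\theta_1}$, where $\theta$ is uniform on the unit sphere of $\mathbb R^d$. The following estimate comes from a Bessel ratio bound of the type in Amos [1974].

**Lemma 14.** *If $\lambda>\sqrt d$ and $s_0=\sqrt{\lambda^2-d}$, then $e^{-s_0^2/2}I(s_0\lambda)\ge e^{(\lambda-\sqrt d)^2/2}$.*

*Proof.* We have $I(a)=\sum_jt_j(a)$, where $t_j(a)=(a^2/4)^j/(j!\,(d/2)_j)$ and $(d/2)_j$ is the rising factorial. Differentiating term by term gives

$$\frac{I'(a)}a=\sum_j\frac{t_j(a)}{d+2j},\qquad I''+\frac{d-1}aI'=I.$$

Put $\psi=I'/I$. Then $\psi(a)/a$ is the mean of $1/(d+2j)$ under weights proportional to $t_j(a)$. These weights increase stochastically with $a$, so $\psi(a)/a$ is nonincreasing, that is, $\psi'\le\psi/a$. Therefore

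$$1=\psi'+\psi^2+\frac{d-1}a\psi\le\psi^2+\frac da\psi .$$

It follows that $\psi(a)\ge a/v$, where $v=d/2+\sqrt{d^2/4+a^2}$. Since $a^2=v^2-dv$, the value $a=s_0\lambda$ corresponds to $v=\lambda^2$. Changing variables,

$$\log I(s_0\lambda)\ge\int_d^{\lambda^2}\Big(1-\frac d{2v}\Big)\mathrm dv=s_0^2-d\log\frac\lambda{\sqrt d}\ge s_0^2-\sqrt d(\lambda-\sqrt d).$$

Subtracting $s_0^2/2$ leaves $(\lambda-\sqrt d)^2/2$. □

*Proof of Proposition 2.* Put $c=\widehat c_\rho$ and $s=\sqrt{\rho^2-\lambda^2}$. Let $U$ be the closed set of points at distance at least $\lambda$ from $\mathcal X_n$, and let $m=\sup_Uf$.

(Step 1) We show that

$$f(y)\le\max\{f(x),m\}+4c\qquad\text{whenever }\|y-x\|\le s.\tag{8}$$

This is clear if $y\in U$. Otherwise let $x'$ be the point of $[x,y]\cap U$ closest to $y$, or $x'=x$ if there is none. Then $f(x')\le\max\{f(x),m\}$, and every point of $[x',y]$ is within $\lambda$ of the sample.

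Choose $z\in[x',y]$ with $f(z)=(f(x')+f(y))/2$, and choose $X_i$ with $\|X_i-z\|\le\lambda$. One endpoint $e\in\{x',y\}$ satisfies $\langle e-z,X_i-z\rangle\ge0$, and hence $\|e-X_i\|^2\le s^2+\lambda^2=\rho^2$. So $e$ and $z$ both lie in $\mathcal B(X_i,\rho)$, and

$$|f(y)-f(x')|=2|f(e)-f(z)|\le4c.$$

This proves (8).

(Step 2) We prove the conclusion at any $x$ with $f(x)>c$ and $f(x)\ge m$. By (8), $f(x+t)\le5f(x)$ for $\|t\|\le s$. Let $Y$ be the random vector that equals $X_i-x$ with probability $K(X_i-x)/(nf(x))$. Then

$$\mathbb E\,\frac{K(Y-t)}{K(Y)}\le\frac{f(x+t)}{f(x)}\le5 .$$

If $\|Y-t\|\le\|Y\|$, Assumption 2 gives $e^{\langle t,Y\rangle-\|t\|^2/2}\le K(Y-t)/K(Y)$. Otherwise this exponential is less than 1. Hence

$$\mathbb E\,e^{\langle t,Y\rangle}\le6\,e^{\|t\|^2/2}\qquad\text{for }\|t\|\le s.\tag{9}$$

By hypothesis, $\tau\le s$ and $s_0=\sqrt{\lambda^2-d}\le s$. For $w_j\ne0$, Markov's inequality with $t=\tau w_j/\|w_j\|$ gives

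$$\mathbb P\big(\langle Y,w_j\rangle>\tau\|w_j\|\big)\le6e^{-\tau^2/2}=\frac3{16N}.$$

For $w_j=0$ this probability is zero. Averaging (9) over the sphere $\|t\|=s_0$ gives $\mathbb E\,I(s_0\|Y\|)\le6e^{s_0^2/2}$. Since $I$ is increasing, Lemma 14 yields

$$\mathbb P(\|Y\|\ge\lambda)\le6e^{-2}<\frac{13}{16}.$$

These $N+1$ probabilities sum to less than 1, so some sample point has all the required properties.

(Step 3) It remains to show that $m\le c$. If $m>c$, then $m$ is attained at some $x\in U$, because $f$ vanishes at infinity. Step 2 gives a sample point at distance less than $\lambda$ from $x$, which contradicts $x\in U$. Hence Step 2 applies to every $x$ with $f(x)>c$. □

*Proof of Theorem 3.* We apply Lemma 11 with $\Sigma=R(\mathcal X_n,r)$, $\rho_i=\sqrt2r_i$ and $c=\widehat c_{\sqrt2r}$. The required inclusion is (2).

Take $N=2k+2$, so that $\tau=\sqrt{2\ell}>2$, and put $\rho=\sqrt2r_{\min}$. For an index with $r_i=r_{\min}$, condition (4) reads $\rho^2\ge\lambda^2+2\tau\rho$. Thus $\rho\ge\max\{\lambda,2\tau\}$, and

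$$2\tau\rho\ge\max\{4\lambda,\tau^2\}\ge\max\{\lambda^2-d,\tau^2\}.$$

Also $\widehat c_\rho\le c$. So Proposition 2 applies at every $x$ with $f(x)>c$.

The point $X_i$ that it supplies is a vertex of $\Sigma[x]$, because $\lambda\le\rho_i$. In particular $\Sigma[x]$ is nonempty. Given at most $N$ vertices $X_j$ of $\Sigma[x]$, use the vectors $w_j=x-X_j$, for which $\|w_j\|\le\sqrt2r_j$. Then by (4),

$$\|X_i-X_j\|^2=\|X_i-x\|^2+\|w_j\|^2+2\langle X_i-x,w_j\rangle\le\lambda^2+2r_j^2+4\sqrt\ell\,r_j\le(r_j+r_i)^2 .$$

So all these vertices lie in the closed neighborhood of $X_i$, and $\Sigma[x]$ is $k$-connected by Lemma 12. Lemma 11 and Theorem 1 give (5).

For equal radii, (4) is equivalent to $r\ge\sqrt\ell+\sqrt{\ell+\lambda^2/2}$. If $k\le d$, then $\ell\le\log64+\sqrt d\le2.08\lambda$. Hence

$$\sqrt{\ell+\lambda^2/2}\le\frac\lambda{\sqrt2}+\frac\ell{\sqrt2\lambda}\le\sqrt{d/2}+2.89 .$$

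Together with $\sqrt\ell\le\sqrt{\log(k+1)}+2.04$, this shows that (6) suffices. □

*Proof of Theorem 4.* Take $N=1$ and $\rho=r_{\min}$ in Proposition 2. Here $\tau^2<8\le\lambda^2-d$ and $2\lambda^2-d\le(\sqrt d+4)^2$, so the proposition applies. Let $\Sigma=\check{\mathrm C}\mathrm{ech}(\mathcal X_n,r)$ and $\rho_i=r_i$. Then $\Sigma[x]$ is a nonempty simplex whenever $f(x)>\widehat c_r$. Apply Lemma 11 and Theorem 1. □

*Proof of Theorem 5.* By Theorems 3 and 4, coverage holds on the event $\sqrt{nh^d}\|\widehat p_h-p_h\|_\infty\le\widehat z_\alpha$. For the Gaussian kernel and fixed $h$, the probability of this event tends to $1-\alpha$ by the consistency of the bootstrap [Fasy et al., 2014, Theorem 12; Chazal et al., 2013]. □

### B.2 Failure of coverage

The three counterexamples share their last step. Below, $\emptyset$ denotes the empty diagram.

**Lemma 15.** *Let $K$ be any continuous kernel vanishing at infinity, let $p$ have bounded support, and write $p_h=\nu F$ with a constant $\nu>0$. Let $\Sigma$ be the Rips or Čech complex of radius $r$, and let $k\ge1$. Suppose that:*

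1. *with probability tending to one, $\Sigma$ has a nonbounding $k$-cycle whose vertices all satisfy $F\ge\beta$;*
2. *$d_B(\mathrm{PH}_k(F),\emptyset)\le\epsilon$;*
3. *$|F(x)-F(y)|\le\omega$ whenever $\|x-y\|\le2r$.*

*If $\beta/2-\epsilon>M\omega$, then (7) holds for $\Sigma$.*

*Proof.* On the support of $p$, the functions $K(x-\cdot)$ are uniformly bounded and equicontinuous, so they admit finite nets in the supremum norm. Chebyshev's inequality on such a net, applied to the sample and conditionally to the bootstrap sample, shows that $\|\widehat p_h-p_h\|_\infty$ and $\widehat z_\alpha/\sqrt n$ are $o_P(1)$. In particular $\widehat c_{2r}\le\nu\omega+o_P(1)$.

The cycle is present and nonbounding in $\Sigma_L$ for $0\le L<\nu\beta-o_P(1)$. So the estimated diagram is at distance at least $\nu\beta/2-o_P(1)$ from $\emptyset$. By the triangle inequality, its distance from $\mathrm{PH}_k(p_h)$ is at least $\nu(\beta/2-\epsilon)-o_P(1)$. □

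We use the function $q(x)=(1-\|x\|/T)_+$, with $T$ large. Its upper level sets are convex, so $\mathrm{PH}_k(q)=\emptyset$ for $k\ge1$. The densities below are bounded, compactly supported and semialgebraic, so they satisfy Assumption 1.

*Proof of Theorem 6.* (Step 1) We reduce the problem to finding a suitable hole. Let $W$ be a compact convex semialgebraic set containing disjoint balls $V_0,\dots,V_k$. Suppose that $W$ is invariant under a finite orthogonal group whose only fixed vector is 0. Put

$$S=(\mathbb R^d\setminus W)\cup V_0\cup\dots\cup V_k,\qquad p\propto q\,\mathbf 1_S,\qquad F=K*(q\,\mathbf 1_S).$$

The function $x\mapsto\gamma_d(W-x)$ is log-concave and invariant under the group, so it is largest at 0. With $\eta=A_K\gamma_d(W)$, we obtain $\|F-q\|_\infty\le\eta+O(1/T)$.

Suppose that, with probability tending to one, $\Sigma$ has a nonbounding $k$-cycle in a bounded region that does not depend on $T$. Then, up to errors $O(1/T)$, the hypotheses of Lemma 15 hold with $\beta=1-\eta$, $\epsilon=\eta$ and $\omega=2\eta$. For large $T$ its conclusion follows if $\eta<1/(4M+3)$. It is therefore enough to produce the cycle and to check that

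$$\gamma_d(W)<\frac1{7MA_K}.\tag{10}$$

(Step 2) We construct the Rips cycle. Let $u_0,\dots,u_k\in\mathbb R^k\subset\mathbb R^d$ be unit vectors with $\langle u_i,u_j\rangle=-1/k$ for $i\neq j$. Put $b=r\sqrt{2k/(k+1)}$. Then $\|bu_i-bu_j\|=2r$, and $r<b<2r$ because $k\ge2$. For small $\delta>0$ define

$$v_i=(b-\delta)u_i,\qquad v_i'=-(2r-b+3\delta)u_i,$$

$$V_i=\mathcal B(v_i,\delta/2),\qquad W=\bigcap_i\mathcal B(v_i,2r+\delta).$$

The set $W$ has the symmetry required in Step 1: permute the $u_i$, and reflect in their span.

Points of different $V_i$ are less than $2r$ apart, and each $V_i$ lies in $W$. A sample point adjacent to a point of every $V_i$ lies in $W$, and hence in some $V_i$. So the hypothesis of Lemma 13 holds.

Next, $v_i'\notin W$, since $\|v_i'-v_i\|=2r+2\delta$. For $i\ne j$ and $\delta=0$,

$$\|v_i'-v_j'\|=2r\,\frac{2r-b}b<2r,\qquad\|v_i-v_j'\|=\|bu_i+(2r-b)u_j\|<2r,$$

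and these inequalities persist for small $\delta$. With probability tending to one, there are sample points $x_i\in V_i$ and sample points $x_i'$ as close to $v_i'$ as we wish. Choosing one point from each pair $\{x_i,x_i'\}$ then always gives a Rips simplex. These $2^{k+1}$ simplices form the boundary of a cross-polytope, and exactly one of them is transversal. By Lemma 13, their sum is a nonbounding cycle.

(Step 3) We bound the measure of the hole. As $\delta\to0$, we have $\limsup\gamma_d(W)\le\gamma_d(W_0)$, where $W_0=\bigcap_i\mathcal B(bu_i,2r)$. Put

$$Q=\sqrt{4r^2-b^2}=r\sqrt{\frac{2(k+2)}{k+1}},\qquad\kappa=\frac bQ=\sqrt{\frac k{k+2}},\qquad\xi(x)=\max_i\langle x,-u_i\rangle\ge0 .$$

A point $x$ lies in $W_0$ exactly when $\|x\|^2+2Q\kappa\xi(x)\le Q^2$. In that case $\kappa\xi(x)\le Q/2$ and $\|x\|^2\le(Q-\kappa\xi(x))^2$. Hence

$$W_0\subset\{\phi\le Q\},\qquad\text{where }\phi(x)=\|x\|+\kappa\xi(x).$$

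Let $\zeta$ be a standard Gaussian vector, so that $\mathbb E\|\zeta\|\ge\sqrt d-1$. The variables $\langle\zeta,-u_i\rangle$ are jointly distributed as $\sqrt{(k+1)/k}\,(G_i-\bar G)$, with $G_0,\dots,G_k$ independent standard normals. Thus $\mathbb E\xi(\zeta)\ge\mathbb E\max_iG_i\ge\sqrt{2\log k}-O(1)$. Since $1-\kappa=O(1/k)$, there is an absolute constant $C_1$ with

$$\mathbb E\phi(\zeta)\ge\sqrt d+\sqrt{2\log k}-C_1 .$$

The hypothesis on $r$ gives $Q\le\sqrt d+\sqrt{2\log k}+1-\Delta$. The function $\phi$ is 2-Lipschitz, so for $\Delta\ge C_1+1$, Gaussian concentration gives

$$\gamma_d(W_0)\le\exp\big(-(\Delta-C_1-1)^2/8\big).$$

For a large enough absolute constant $C$, this is at most $1/(8MA_K)$. So (10) holds for small $\delta$, which proves (a).

(Step 4) We treat the Čech complex, with $k=1$. Let $e_1,e_2$ be orthonormal, and fix $0<a<\min\{1,r/4\}$. Let $W=\mathcal B(0,r+a)$, and let $V_0,V_1$ be the balls of radius $\delta/2$ around $\pm(r-\delta)e_1$.

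For small $\delta$ and any $x_i\in V_i$, the set $\mathcal B(x_0,r)\cap\mathcal B(x_1,r)$ is nonempty and lies in $\mathcal B(0,a)$. The third vertex of any Čech triangle on the edge $x_0x_1$ therefore lies in $W$, and Lemma 13 applies. A sample point close to $(r+2a)e_2$ lies outside $W$ and is adjacent to both $x_0$ and $x_1$. The three edges form a nonbounding cycle.

Finally, $r+a\le\mathbb E\|\zeta\|-(\Delta-2)$, so $\gamma_d(W)\le e^{-(\Delta-2)^2/2}$ when $\Delta\ge2$. This gives (10) for large $C$, and proves (b). □

*Proof of Theorem 9.* Here $r=h=1$. Let $u_0,u_1,u_2$ be unit vectors at mutual angles $2\pi/3$, and put $a=0.847$ and $b=1.154$. Consider the triangular lattice and the periodic function

$$\Gamma=\Big\{-a\sum_in_iu_i:\ n_i\in\mathbb Z,\ \sum_in_i=1\Big\},\qquad G(x)=\sum_{w\in\Gamma}(1-\|x-w\|^2)_+ .$$

For $w\in\Gamma$ we have $\langle w,u_i\rangle=-a(3n_i-1)/2$.

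(Step 1) We show that $0.65\le G\le1$. By symmetry it suffices to consider the lattice triangle with vertices $-au_i$. Every other lattice point is at distance at least $3a/2>1$ from it. On this triangle, $G$ is therefore the largest of the sums of subsets of the three functions $g_i(x)=1-\|x+au_i\|^2$. Sums of one, two and three of them have maxima $1$, $2-3a^2/2$ and $3-3a^2$. Hence $G\le1$.

Let $y$ be the positive root of $y^2+ay+a^2=1$, so that $0.256<y<a$. At $z=-yu_0$ we have $g_1=g_2=0$ and $g_0=1-(a-y)^2>0.65$. Thus the three discs

$$\{g_0\ge0.65\},\qquad\{g_0+g_1\ge0.65\},\qquad\{g_0+g_1+g_2\ge0.65\}$$

all contain $z$. Discs with a common point cover the convex hull of their centers. Here the centers are a vertex, an adjacent edge midpoint and the centroid, and the symmetric copies of their convex hull tile the triangle. Hence $G\ge0.65$.

(Step 2) We construct the cycle. Let $V_i=\mathcal B(bu_i,\delta)$ and

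$$p\ \propto\ \sum_{w\in\Gamma}q(w)\mathbf 1_{\mathcal B(w,\delta)}+\delta\sum_i\mathbf 1_{V_i}.$$

The kernel is Lipschitz with compact support, so $p_h$ is proportional to a function $F$ with $\|F-qG\|_\infty=O(\delta+1/T)$.

Each $w\in\Gamma$ has some $n_i\ge1$, and for that index $\|bu_i-w\|\ge a+b>2$. So the hypothesis of Lemma 13 holds for small $\delta$. For $i\ne j$,

$$\|bu_i-bu_j\|=\sqrt3\,b<2,\qquad\|au_i-au_j\|<2,\qquad\|bu_i+au_j\|=\sqrt{a^2-ab+b^2}<2 .$$

With probability tending to one, there are sample points within $\delta$ of each of the six points $bu_i$ and $-au_i$. They span an octahedral 2-cycle with exactly one transversal face, which is therefore nonbounding.

(Step 3) We have $G(-au_i)=1$. Since $2au_i\in\Gamma$, we also have $G(bu_i)\ge1-(2a-b)^2>0.708$. Up to errors $O(\delta+1/T)$, the hypotheses of Lemma 15 thus hold with $\beta=0.708$ and $\omega=0.35$. We may take $\epsilon=0$, because open subsets of the plane have no homology in degree 2. As $0.354>0.35$, the lemma applies with $M=1$ for small $\delta$ and large $T$. □
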